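# Noise Regularization without Compactness: A Sharp Bandwidth Condition for Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise regularization fits a conditional density by maximum likelihood on randomly perturbed data. Rothfuss et al. (2019) showed that it is consistent on compact parameter spaces when the noise intensity satisfies $h\to0$ and $nh^d\to\infty$. We prove that the noise makes compactness unnecessary, and we determine how much noise is needed. Under weak moment conditions on the data and the noise, the method is consistent on arbitrary models of pseudo-dimension $V$ if $h\to0$ and
$$\Gamma=\frac Vn\log\Big(1+\frac1{Vh^d}\Big)\to0 .$$
The models may be misspecified, grow with $n$, and have unbounded likelihood. The result follows from a finite-sample oracle inequality, and a matching lower bound shows that the condition $\Gamma\to0$ cannot be weakened. For mixture density networks with unconstrained weights it reads $\log(1/h)=o(n)$.

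## 1 Introduction

Flexible density models can place narrow spikes on individual observations. This makes the likelihood unbounded already for a mixture of two Gaussians. Rothfuss et al. (2019) counter such over-fitting by adding noise of intensity $h$ to the $n$ training points in $\mathbb R^d$. Their main result states that the fitted parameter approaches the set of Kullback–Leibler (KL) minimizers. It assumes a compact parameter space, a continuous log-density with uniformly bounded moments, $h\to0$, and $nh^d\to\infty$.

These assumptions exclude the degenerate spikes that motivate the method. They leave open whether noise alone prevents over-fitting, and how much of it is required. We answer both questions.

- **Finite samples.** We prove an oracle inequality that assumes no compactness, continuity, boundedness or integrability of the model (Theorem 1). For bounded data and Gaussian noise, its remainder is of order $\Gamma$.
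- **Consistency.** If $h\to0$ and $\Gamma\to0$, the estimator is strongly consistent (Theorem 2). For $V=\infty$ the condition is $nh^d\to\infty$, so the earlier bandwidth condition suffices for *every* model. For fixed $V<\infty$, the intensity may be as small as $e^{-o(n)}$.
- **Sharpness.** For bounded data and Gaussian noise, the worst-case stochastic error is of order $\min(1,\Gamma)$, including the logarithm (Theorem 3). For Gaussian mixtures and $h\to0$, the condition $\log(1/h)=o(n)$ is necessary and sufficient (Corollary 2).

The proof writes the noise as an average of random quantizers with about $h^{-d}$ cells. Convexity then reduces the problem to a multinomial one, in which the likelihood is bounded.

## 2 Background

**Conditional density estimation.** Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $Z=(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, with law $P$ and density $p$. Put $d=d_x+d_y$. The case $d_x=0$ is unconditional estimation. A *model* $\mathcal F$ is a set of conditional densities $f(y|x)$. We write $Pu=\int u\,dP$ and $l(f)=-P\log f$. In ratios, logarithms and models, the symbol of a joint density stands for its conditional density.

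**Divergences.** For $0<\lambda<1$, let
$$\mathrm{KL}(p\|f)=P\log\frac pf,\qquad D_\lambda(p\|f)=\frac1\lambda P\Big[1-\Big(\frac fp\Big)^\lambda\Big].$$
Then $D_{1/2}$ is the squared Hellinger distance $H^2(p,f)=\iint p(x)\big(\sqrt{p(y|x)}-\sqrt{f(y|x)}\big)^2\,dy\,dx$. By monotone convergence, $D_\lambda\uparrow\mathrm{KL}$ as $\lambda\downarrow0$.

We have $1-\lambda D_\lambda(p\|f)=\int p(x,y)^{1-\lambda}(p(x)f(y|x))^\lambda$. Hölder's inequality and $|u^\lambda-v^\lambda|\le|u-v|^\lambda$ therefore give, for joint densities $p,q$ and every $f$,
$$\lambda\,|D_\lambda(p\|f)-D_\lambda(q\|f)|\le\|p-q\|_1^{\lambda}+\|p-q\|_1^{1-\lambda}.\tag{1}$$
By the same argument and Scheffé's lemma, $D_\lambda(p\|\cdot)$ is continuous under pointwise convergence of conditional densities.

**Pseudo-dimension.** The pseudo-dimension of a function class is the VC dimension of the sets $\{(z,t):f(z)>t\}$. Throughout, $V\in\{1,2,\dots,\infty\}$ is an upper bound on it. For $V=\infty$, the expression $V\log(1+x/V)$ means $x$.

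## 3 Related work

We first discuss training with noise, then other treatments of unbounded likelihoods, and finally the tools we borrow.

**Adding noise during training.** Holmström & Koistinen (1992) proved consistency for regression, and Rothfuss et al. (2019) extended their argument to likelihoods. Limit theorems for smoothed empirical measures (van der Vaart, 1994; Gaenssler & Rost, 2000) allow small bandwidths. They concern classes on which empirical averages converge uniformly, which fails for the log-densities considered here. Goldfeld et al. (2020) bound the KL divergence of Gaussian-smoothed empirical measures, which corresponds to our case $V=\infty$. Chae et al. (2023) combine perturbed data with a constrained sieve.

**Unbounded likelihoods.** Seo & Lindsay (2013) observed that measurement error can repair maximum likelihood. They proved universal consistency when both the data *and the model* are smoothed. Tanaka & Takemura (2006) proved consistency for location-scale mixtures whose scales are constrained to exceed $\exp(-n^b)$, $0<b<1$. Here the model is neither smoothed nor constrained.

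**Risk bounds.** Classical bounds for maximum likelihood require bracketing entropy (Wong & Shen, 1995). Bilodeau et al. (2023) use empirical entropy, for uniformly bounded conditional densities. General VC models are handled by $\rho$-estimators (Baraud et al., 2017) and minimum-distance estimators (Compton & Li, 2026), both of which replace the likelihood criterion. At $h=n^{-1/d}$, Theorem 1 gives the stochastic term $\frac Vn\log(1+n/V)$ familiar from $\rho$-estimation. Its target is the smoothed density, however, and its approximation term is in KL divergence, so we claim no comparable robustness.

**Tools.** Passing from exponential moments of likelihood ratios to $D_\lambda$ is standard (Zhang, 2006). The quantizers below are also known. One is rejection sampling with shared randomness (Li & El Gamal, 2018; Angel & Spinka, 2019). The other is dithering with a random step size (Hegazy & Li, 2022).

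## 4 Noise Regularization

### 4.1 The objective

Let $\xi$ be independent noise with density $K$, and let $0<h\le1$. We assume throughout:

**(A)** $K(\xi)=K_x(\xi_x)K_y(\xi_y)$ with both factors bounded, and $\mathbb E\|Z\|^a+\mathbb E\|\xi\|^a<\infty$ for some $a>0$.

Let $Q$ and $q$ be the law and density of $Z+h\xi$, and put
$$\hat Qu=\frac1n\sum_{i=1}^n\mathbb E_\xi\,u(Z_i+h\xi),\qquad l_n(f)=-\hat Q\log f .$$
This is the objective $l_n^{(h)}$ of Rothfuss et al. Gradient descent targets it when fresh noise is drawn at every step. Since $\hat Qf\le\|K_y\|_\infty h^{-d_y}$, it is bounded below on every model. We call $\hat f\in\mathcal F$ an *$\eta$-minimizer* if $l_n(\hat f)\le\inf_{\mathcal F}l_n+\eta$.

### 4.2 Noise as Random Quantization

A *quantizer for the noise* is a random map $T$ with countable range, independent of the data, such that $T(z)$ has the law of $z+h\xi$ for every $z$. Given $T$, let $p_j>0$ be the masses of the atoms of $T(Z)$. For $0<s\le1$ put $N_T=\sum_j(np_j)^{1-s}$. For $s=1$ this is the number of atoms.

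**Proposition 1.** *Let $s=a/(2a+2d)$. There is a quantizer for the noise with*
$$\mathbb EN_T\le Cn(nh^d)^{-s},$$
*where $C$ depends only on $K$, $d$, $a$ and a bound on $\mathbb E\|Z\|^a$. If $Z$ is bounded and $K$ is standard Gaussian, the same holds with $s=1$, and $C$ depends only on $d$ and the bound on $Z$.*

On a discrete space we have the following inequality.

**Proposition 2.** *Let $(n_j)$ be the counts of $n$ independent draws from a discrete law with masses $p_j>0$. Let $0<s\le1$ and $N=\sum_j(np_j)^{1-s}$. For a countable class $\mathcal U$ of positive bounded sequences with pseudo-dimension at most $V$, put*
$$S=\sup_{v\in\mathcal U}\sum_j\big[n_j\log v_j-np_j(v_j-1)\big].$$
*Then $\mathbb Ee^{sS/12}\le\exp\{CV\log(1+N/V)\}$, with $C$ universal.*

Together they control the noisy likelihood over the whole model. Define
$$\Gamma_s=\frac Vn\log\Big(1+\frac nV(nh^d)^{-s}\Big),\qquad\text{so that }\Gamma_1=\Gamma .$$

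**Theorem 1.** *Let $s$ be as in either case of Proposition 1, let $\mathcal F$ have pseudo-dimension at most $V$, and let $0<\lambda<1$ and $t>0$. With probability at least $1-e^{-t}$,*
$$D_\lambda(q\|f)\le l_n(f)-l_n(q)+\frac C\lambda\Big(\Gamma_s+\frac tn\Big)\qquad\text{for all }f\in\mathcal F.\tag{2}$$
*Moreover, every measurable $\eta$-minimizer satisfies*
$$\mathbb ED_\lambda(q\|\hat f)\le\inf_{f\in\mathcal F}\mathrm{KL}(q\|f)+\eta+\frac C\lambda\Gamma_s .\tag{3}$$
*The constant $C$ has the same dependencies as in Proposition 1.*

The uniform bound (2) is necessarily one-sided: already in the normal location family, $\sup_f|l_n(f)-l(f)|=\infty$ almost surely.

### 4.3 Consistency without Compactness

Now let $h=h_n\to0$. Call a conditional density $f$ *regular* if $l(f)$ is finite and $l_n(f)\to l(f)$ almost surely. Since $\hat Q\to P$ weakly almost surely, it suffices that $f$ is positive and continuous and that, for some $\epsilon>0$,
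$$\limsup_n\hat Q|\log f|^{1+\epsilon}<\infty\quad\text{almost surely}.\tag{4}$$
Rothfuss et al. assume (4) uniformly over the model. We need it only for the densities with which the estimator is compared.

**Theorem 2.** *Suppose that $\mathbb E\,p(Y|X)^b<\infty$ for some $b>0$. Let $\mathcal F_n$ be models of pseudo-dimension at most $V_n$, and suppose that*
$$h_n\to0,\qquad\frac{V_n}n\log\Big(1+\frac1{V_nh_n^d}\Big)\to0.\tag{5}$$
*Let $\kappa$ be the infimum of $\mathrm{KL}(p\|f)$ over the regular $f$ that lie in $\mathcal F_n$ for all large $n$. Almost surely, every sequence $\hat f_n$ of $\eta_n$-minimizers with $\eta_n\to0$ has the following properties.*

*(a) For all $0<\lambda<1$, $\limsup_nD_\lambda(p\|\hat f_n)\le\kappa$. In particular, $H(p,\hat f_n)\to0$ if $\kappa=0$.*

*(b) For all $0<\epsilon<1$ and every conditional density $g$ with $\mathrm{KL}(p\|g)<\infty$,*
$$\limsup_n\mathrm{KL}\big(p\,\|\,(1-\epsilon)\hat f_n+\epsilon g\big)\le\kappa-\log(1-\epsilon).$$

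*(c) Let $\mathcal F_n=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a metric space and $f_\theta(y|x)$ is continuous in $\theta$. Suppose that the set $\Theta^*$ of minimizers of $\mathrm{KL}(p\|f_\theta)$ contains a $\theta$ with $f_\theta$ regular. Suppose also that $\{\theta:D_{\lambda_0}(p\|f_\theta)\le\kappa+\delta\}$ is compact for some $0<\lambda_0<1$ and $\delta>0$. Then, writing $\hat f_n=f_{\hat\theta_n}$,*
$$\operatorname{dist}(\hat\theta_n,\Theta^*)\to0 .$$

Part (b) controls the test log-likelihood under misspecification. The last hypothesis in (c) rules out near-optimal parameters at infinity, and it holds automatically when $\Theta$ is compact.

Rothfuss et al. state their result for minimizers $\hat\theta_{n,r}$ of a Monte Carlo version of $l_n$ with $r$ draws. They use that this version converges to $l_n$ uniformly as $r\to\infty$. Whenever it does, $\hat\theta_{n,r}$ is a $1/n$-minimizer for large $r$, and (c) yields their conclusion
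$$\lim_n\limsup_r\operatorname{dist}(\hat\theta_{n,r},\Theta^*)=0 .$$
Because $\Gamma\le1/(nh^d)$, their bandwidth condition always implies (5). The assumptions we add are (A) and the moment of $p(Y|X)$, neither of which involves the model.

### 4.4 Choosing the noise intensity

The next result shows that $\Gamma$ is the correct quantity.

**Theorem 3.** *Let $K$ be standard Gaussian. Suppose that $p(x,y)$ and $p(x)$ are bounded, and that $p(x,y)$ is bounded away from zero on $[0,1]^d$. There are $c,n_0,h_0>0$, depending only on $p$, with the following property. For all $n\ge n_0$, $h\le h_0$ and $3\le V\le\infty$, there is a finite model containing $q$, of pseudo-dimension at most $V$, on which every minimizer of $l_n$ satisfies*
$$\mathbb P\{H^2(q,\hat f)\ge c\min(1,\Gamma)\}\ge c .$$
*Moreover, suppose that $V_n\ge3$, $h_n\to0$, and the second condition in (5) fails. Then there are finite models containing $p$, of pseudo-dimension at most $V_n$, whose minimizers do not converge to $p$ in Hellinger distance, even in probability.*

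Taking $p$ uniform on the cube shows that (3), with $s=1$ and $\lambda=1/2$, is optimal up to constants whenever $\Gamma\le1$. Taking $p$ standard normal, which is regular, shows that the second condition in (5) cannot be weakened in Theorem 2.

The amount of noise needed thus depends on the capacity of the model. If $V_n$ is of order $n$ or larger, the second condition in (5) is equivalent to $nh_n^d\to\infty$. If $V_n$ is bounded, it is equivalent to $\log(1/h_n)=o(n)$.

## 5 Mixture Models

In this section the noise is standard Gaussian. Consider a mixture density network of fixed architecture, with ReLU or tanh hidden units and diagonal Gaussian components. The mixing weights are given by a softmax and the scales by a softplus. All network weights range over $\mathbb R$.

**Corollary 1.** *Suppose that $X$ and $p(y|x)$ are bounded and that $\mathbb E\|Y\|^3<\infty$. If $h_n\to0$ and $\log(1/h_n)=o(n)$, then parts (a) and (b) of Theorem 2 hold for the network, with $\kappa=\inf_\theta\mathrm{KL}(p\|f_\theta)$.*

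The threshold is attained by an ordinary mixture model.

**Corollary 2.** *Let $\mathcal F$ consist of all mixtures of $k\ge2$ univariate normal densities, and let $h_n,\eta_n\to0$. The $\eta_n$-minimizers are strongly Hellinger consistent for every $p\in\mathcal F$ if and only if $\log(1/h_n)=o(n)$. For each $p\in\mathcal F$,*
$$\mathbb EH^2(p,\hat f_n)=O\Big(h_n^4+\frac{\log(n/h_n)}n+\eta_n\Big).$$

## 6 Conclusion

Noise regularization makes maximum likelihood consistent without constraints on the parameters. One quantity, $\Gamma$, governs its worst-case stochastic error and the admissible noise intensities. The kernel-estimation condition $nh^d\to\infty$ is the infinite-capacity case of $\Gamma\to0$. The results concern approximate global minimizers and do not address whether gradient descent finds them.

## A Construction of the Quantizers

Constants $c,C>0$ may change from line to line. Let $s=a/(2a+2d)$. For a density $g$ on a Euclidean space of dimension at most $d$, Hölder's inequality gives
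$$\int g^{1-s}\le\Big(\int g(z)(1+\|z\|)^a\,dz\Big)^{1-s}\Big(\int(1+\|z\|)^{-a-2d}\,dz\Big)^s .$$
Apply this to the joint and conditional densities, and average over $x$ in the latter case. Uniformly in $h\le1$,
$$\int q(z)^{1-s}dz\le C,\qquad Q[q(y|x)^{-s}]\le C,\qquad P[p(y|x)^{-s}]\le C.\tag{6}$$

**Proof of Proposition 1.** Put $K_h=h^{-d}K(\cdot/h)$. Take a Poisson process of points $(w,u,t)\in\mathbb R^d\times(0,\infty)^2$ with Lebesgue intensity. Say that a point *accepts* $z$ if $u<K_h(w-z)$. The points accepting $z$ arrive at rate one in $t$, with independent marks $w$ of density $K_h(\cdot-z)$. Let $T(z)$ be the mark of the first one. Then $T$ is a quantizer for the noise.

A point inserted at $(w,u,t)$ receives expected $P$-mass $e^{-t}\,\mathbb P\{K_h(w-Z)>u\}$. The Mecke formula and Jensen's inequality give
$$\mathbb E\sum_jp_j^{1-s}\le\int\!\!\int_0^{\|K_h\|_\infty}\!\!\int_0^\infty\big(e^{-t}\,\mathbb P\{K_h(w-Z)>u\}\big)^{1-s}dt\,du\,dw\le\frac{\|K_h\|_\infty^s}{1-s}\int q(w)^{1-s}dw .$$
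The last step is Hölder's inequality in $u$. By (6), the right side is at most $Ch^{-ds}$.

For Gaussian noise, each coordinate of $\xi$ has the law of $W_iU_i$, with independent $W_i\sim\chi_3$ and $U_i$ uniform on $[-1,1]$. Let $T$ round coordinate $i$ to the nearest point of an independent, uniformly shifted grid of spacing $2hW_i$. Given $W$, the error $T(z)-z$ is uniform on $\prod_i[-hW_i,hW_i]$, so $T$ is a quantizer for the noise. If $Z$ lies in a cube of side $R$, then $T(Z)$ has at most $\prod_i(2+R/(2hW_i))$ atoms. Since $\mathbb EW_i^{-1}<1$, the mean of this product is at most $(2+R/h)^d$. ∎

## B The Multinomial Inequality

**Proof of Proposition 2.** Put $\mu_j=np_j$, $\tau=s/4$ and $\phi_j(u)=n_j\log u-\mu_j(u-1)$. The function $\phi_j$ is concave, vanishes at $1$, and has supremum
$$\zeta_j=n_j\log(n_j/\mu_j)-n_j+\mu_j .$$
Let $\zeta_j^+=\zeta_j\mathbf 1\{n_j>\mu_j\}$ and $\zeta_j^-=\zeta_j\mathbf 1\{n_j<\mu_j\}$.

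*Single cells.* The binomial Chernoff bounds give $\mathbb P(\zeta_j^\pm>t)\le e^{-t}$, so
$$\mathbb Ee^{\zeta_j^\pm/2}\le2.\tag{7}$$
We also have
$$\mathbb Ee^{\tau\zeta_j^\pm}\le\exp(5\mu_j^{1-\tau})\qquad\text{if }\mu_j<1.\tag{8}$$
For the minus sign, this follows from $\zeta_j^-\le\mu_j$. For the plus sign, the event $n_j=k\ge1$ has probability at most $\mu_j^k/k!$, and on it $e^{\zeta_j}\le e\,k!/\mu_j^k$. Hence
$$\mathbb Ee^{\tau\zeta_j^+}\le1+e^{1/4}\mu_j^{1-\tau}\sum_{k\ge1}(k!)^{-3/4}\le1+5\mu_j^{1-\tau}.$$

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). Thus, if the functions $g_j\ge1$ are all nondecreasing or all nonincreasing,
$$\mathbb E\prod_jg_j(n_j)\le\prod_j\mathbb Eg_j(n_j).\tag{9}$$
Infinite products are covered by monotone convergence.

*The case $N\le V$.* By (7) and (8), $\mathbb Ee^{\tau\zeta_j^\pm}\le\exp(5\mu_j^{1-s})$ for every $j$. Since $S\le\sum_j\zeta_j^++\sum_j\zeta_j^-$, Cauchy–Schwarz and (9) give $\mathbb Ee^{\tau S/2}\le e^{5N}$. This suffices, because $N\log2\le V\log(1+N/V)$.

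From now on let $N>V$, and put $L=\lceil(1+N/V)^{2/s}\rceil$. Then $N/L\le NL^{-s/2}\le V$. The set $J=\{j:\mu_j\ge1/L\}$ has at most $NL$ elements.

*Rounding.* For $j\in J$, consider the grid $\{1+iL^{-4}\mu_j^{-1/2}:i\in\mathbb Z,\ |i|\le L^6\}$. For $u>1$, let $\pi_j(u)$ be the largest grid point strictly below $u$. For $0<u\le1$, let it be the smallest grid point that is at least $u$. With $E_j=\{|n_j-\mu_j|>L^2\sqrt{\mu_j}\}$, we claim that
$$\phi_j(u)-\phi_j(\pi_j(u))\le L^{-2}+\zeta_j\mathbf 1_{E_j}.\tag{10}$$

Since $\pi_j(u)$ lies between $1$ and $u$, concavity gives $\phi_j(\pi_j(u))\ge\min(0,\phi_j(u))$. So the left side of (10) never exceeds $\zeta_j$.

Off $E_j$, the point $\rho=n_j/\mu_j$ lies within the range of the grid. As its argument moves from $\pi_j(u)$ to $u$, the function $\phi_j$ increases only between $1$ and $\rho$. That part of the path has length at most one mesh, $L^{-4}\mu_j^{-1/2}$. On it, $|\phi_j'|\le\mu_j|\rho-1|\le L^2\sqrt{\mu_j}$. This proves (10).

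For $j\notin J$, let $E_j$ be the whole sample space. Summing over $j$ gives
$$S\le M+V+R^++R^-,\qquad M=\max_{v\in\mathcal U}\sum_{j\in J}\phi_j(\pi_j(v_j)),\qquad R^\pm=\sum_j\zeta_j^\pm\mathbf 1_{E_j}.$$

*The rounded class.* The vector $(\pi_j(v_j))_{j\in J}$ is determined by the indicators $\mathbf 1\{v_j>t\}$ at the grid points, of which there are at most $3NL^7$ in total. By Sauer's lemma, it takes at most $(3eNL^7/V)^V$ values. For each fixed positive vector $w$,
$$\mathbb E\exp\sum_{j\in J}\phi_j(w_j)=\Big(1+\sum_{j\in J}p_j(w_j-1)\Big)^n\exp\Big(-\sum_{j\in J}\mu_j(w_j-1)\Big)\le1 .$$
Since $\tau\log L\le\log(1+N/V)$, it follows that
$$\mathbb Ee^{\tau M}\le(\mathbb Ee^M)^\tau\le(3eNL^7/V)^{\tau V}\le\exp\{CV\log(1+N/V)\}.$$

*The remainders.* For $j\in J$, Chebyshev's inequality gives $\mathbb P(E_j)\le L^{-4}$. By (7) and Cauchy–Schwarz, $\mathbb E\exp(\tau\zeta_j^\pm\mathbf 1_{E_j})\le1+2L^{-2}$. For $j\notin J$, use (8) and $\mu_j^{1-\tau}\le L^{-s/2}\mu_j^{1-s}$. The summands of $R^+$ are nondecreasing in $n_j$, and those of $R^-$ are nonincreasing. By (9),
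$$\mathbb Ee^{\tau R^\pm}\le\exp(2N/L+5NL^{-s/2})\le e^{7V}.$$
Hölder's inequality with three equal exponents now gives the stated bound on $\mathbb Ee^{\tau S/3}$. ∎

## C Consistency Proofs

**Proof of Theorem 1.** By (6) and $q(y|x)\le\|K_y\|_\infty h^{-d_y}$, we have $Q|\log q|<\infty$. Since $\mathbb E\hat Q=Q$, almost surely $\hat Q|\log q|<\infty$ and $\hat Q\ll Q$. We work on this event.

Let $v_f=(f/q)^\lambda$, with $v_f=1$ where the joint density $q$ vanishes. Let $v_{f,m}$ be $v_f$ clipped to $[1/m,m]$. Each condition $v_{f,m}(z)>t$ is either independent of $f$ or of the form $f(z)>t'$. So the clipped class has pseudo-dimension at most $V$. Put
$$S_m=n\sup_f\big[\hat Q\log v_{f,m}-Q(v_{f,m}-1)\big].$$
The bracket is continuous on the clipped class in the separable space $L^1(Q)$. We may therefore restrict the supremum to a fixed countable subclass.

Let $T$ be the quantizer of Proposition 1. For bounded $u$,
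$$\hat Qu=\mathbb E_T\frac1n\sum_iu(T(Z_i)),\qquad Qu=\mathbb E_TP(u\circ T).$$
Hence $S_m\le\mathbb E_TS_{m,T}$, where $S_{m,T}$ is the supremum of Proposition 2 for this subclass and the discrete sample $T(Z_1),\dots,T(Z_n)$. With $b_T=CV\log(1+N_T/V)$, Jensen's inequality and Proposition 2 give
$$\mathbb E\exp\big(sS_m/12-\mathbb E_Tb_T\big)\le\mathbb E_T\,\mathbb E\big[\exp(sS_{m,T}/12-b_T)\mid T\big]\le1 .$$
By concavity and Proposition 1, $\mathbb E_Tb_T\le Cn\Gamma_s$. For $S=\liminf_mS_m$, Fatou's lemma yields
$$\mathbb Ee^{sS/12}\le e^{Cn\Gamma_s}.$$

For every $f$ with $l_n(f)<\infty$, dominated convergence as $m\to\infty$ gives
$$n\lambda\big[l_n(q)-l_n(f)+D_\lambda(q\|f)\big]=n\big[\hat Q\log v_f-Q(v_f-1)\big]\le S .$$
The bound is trivial when $l_n(f)=\infty$. Markov's inequality now proves (2). For (3), use $\mathbb ES\le Cn\Gamma_s$, together with $l_n(\hat f)\le l_n(f)+\eta$ and $\mathbb E[l_n(f)-l_n(q)]=\mathrm{KL}(q\|f)$. ∎

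**Proof of Theorem 2.** First, $\Gamma_s\to0$. To see this, put $x=1/(nh^d)$. If $x\ge1$, then $\Gamma_s\le\Gamma$. If $x<1$, then $\Gamma_s\le x^s$ and, by concavity, $\Gamma_s\le x^{s-1}\Gamma$. A weighted geometric mean of these two bounds gives $\Gamma_s\le\Gamma^s$.

Next we control $l_n(q)$. With $\tilde X=X+h\xi_x$, we have $q(y|\tilde X)=\mathbb E[p(y-h\xi_y|X)\mid\tilde X]$. Also $P|\log p|<\infty$, by (6) and the moment assumption. Apply Jensen's inequality with the functions $u^{1+b}$ and $u\log u$, and integrate over $y$. This gives
$$Q[q(y|x)^b]\le P[p(y|x)^b],\qquad Q\log q\le P\log p .$$
Together with (6), the first bound shows that $Q|\log q|^4$ is bounded uniformly in $h$. Thus $l_n(q)$ is an average of independent terms with bounded fourth moments, and $\mathbb E|l_n(q)+Q\log q|^4\le Cn^{-2}$. By Borel–Cantelli, almost surely
$$\limsup_n[-l_n(q)]\le P\log p .$$

*(a)* For each regular $f$ that eventually lies in $\mathcal F_n$, we obtain $\limsup_n[l_n(\hat f_n)-l_n(q)]\le\mathrm{KL}(p\|f)$. Take countably many such $f$ whose divergences approach $\kappa$. Apply (2) with $t=2\log n$ and rational $\lambda$. Borel–Cantelli gives $\limsup_nD_\lambda(q\|\hat f_n)\le\kappa$, on an almost sure event that does not depend on the choice of $\hat f_n$. Since $h_n\to0$, we have $\|q-p\|_1\to0$, so (1) lets us replace $q$ by $p$. Monotonicity in $\lambda$ covers the remaining values.

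*(b)* Let $u=\log(p/(f+\epsilon g))$ and $U=\log_+(p/(\epsilon g))$. Then $u\le U$, $PU<\infty$ and $Pe^{-u}\le2$. Considering $u\le0$ and $u>0$ separately,
$$u-\frac{1-e^{-\lambda u}}\lambda\le\lambda e^{-u}+\min(U,\lambda U^2).$$
Therefore, for every $f$,
$$\mathrm{KL}\big(p\|(1-\epsilon)f+\epsilon g\big)+\log(1-\epsilon)\le Pu\le D_\lambda(p\|f)+2\lambda+P\min(U,\lambda U^2).$$
Apply (a) and let $\lambda\downarrow0$.

*(c)* Here $\kappa=\min_\theta\mathrm{KL}(p\|f_\theta)$. By (a), $\hat\theta_n$ eventually lies in the given compact set. By continuity, every limit point $\theta$ satisfies $D_\lambda(p\|f_\theta)\le\kappa$ for all $\lambda$. Letting $\lambda\downarrow0$ shows that $\theta\in\Theta^*$. ∎

## D The Lower Bound

**Proof of Theorem 3.** We construct a class that gains likelihood by fitting the sample, and then attach a fixed error to all its members.

*Preliminaries.* On $[0,1]^d$, both $q(x,y)$ and $q(y|x)$ lie between positive constants, uniformly in $h\le1$. Let $c_0$ be a lower bound for $q(y|x)$ there.

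Call $v>0$ a *multiplier* if $v(x,y)q(y|x)$ is a conditional density, and put $G(v)=n\hat Q\log v$. By Jensen's inequality,
$$\mathbb Ee^{G(v)}\le(Qv)^n=1.\tag{11}$$
If several multipliers differ from $1$ on disjoint sets, their product is a multiplier and $G$ is additive.

For a cube $A\subset[0,1]^d$, split into halves $A^\pm$ along the first $y$-coordinate, define
$$\chi_A=c_0(\mathbf 1_{A^+}-\mathbf 1_{A^-})/q(y|x).$$
Then $c\le|\chi_A|\le1$ on $A$ and $Q\chi_A=0$. For $0<\delta\le1/2$, the functions $1\pm\delta\chi_A$ are multipliers, and
$$G(1\pm\delta\chi_A)\ge\pm\delta n\hat Q\chi_A-\delta^2n\hat Q(A).\tag{12}$$

For a large constant $C_0$, put
$$M=\min(n,h^{-d}),\qquad B=\min\{\lfloor(V-1)/2\rfloor,\lfloor M/C_0\rfloor\},\qquad\Lambda=\log(h^{-d}/B).$$
Choose $n_0,h_0$ so that $B\ge1$. We construct families $\mathcal V_1,\dots,\mathcal V_B$ of multipliers, acting on disjoint subsets of $[0,1/2]^d$. Each contains $1$ and has two properties:

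1. It has at most $2k+1$ distinct restrictions to any $k$ points.
2. $\log|\mathcal V_b|\le C\Lambda$ and $\mathbb E\max_{\mathcal V_b}G\ge c\Lambda$.

*Case 1: $h^{-d}/M\le M/B$.* Put $m=\lceil\sqrt{M/B}\rceil$, so that $\log m\asymp\Lambda$. Take $Bm$ disjoint cubes of side $w=(Bm)^{-1/d}/4$, and assign $m$ of them to each family. Both $\mu=nw^d$ and $(w/h)^d$ are at least $cm$, which is large when $C_0$ is large. Let $\mathcal V_b$ consist of $1$ and the functions $1\pm\delta\chi_A$ for its cubes $A$. Property 1 and the cardinality bound are immediate.

An exponential moment bound gives
$$\mathbb E\max_An\hat Q(A)\le\log m+(e-1)n\max_AQ(A)\le C\mu .$$

Write $n\hat Q\chi_A=\sum_ia_A(Z_i)$, where $a_A(z)=\mathbb E\chi_A(z+h\xi)$ is centered under $P$. Let $I_A$ index the observations in $A^+$ at distance at least $w/8$ from its boundary. Since $w/h$ is large, $a_A(Z_i)\ge c$ for $i\in I_A$. For independent random signs $\varepsilon_i$,
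$$\mathbb E\max_A|n\hat Q\chi_A|\ge\frac12\mathbb E\max_A\Big|\sum_i\varepsilon_ia_A(Z_i)\Big|\ge\frac12\mathbb E\max_A\Big|\sum_{i\in I_A}\varepsilon_ia_A(Z_i)\Big|\ge c\,\mathbb E\max_A\Big|\sum_{i\in I_A}\varepsilon_i\Big|.$$
The first and last steps are symmetrization and contraction (Ledoux & Talagrand, 1991). For the middle step, multiply the signs in each $I_A$ by an independent sign $\sigma_A$, and all remaining signs by another independent sign. Then multiply the sum indexed by $A$ by $\sigma_A$, and apply Jensen's inequality to the new signs.

With probability at least $1-me^{-c\mu}\ge1/2$, all the disjoint sets $I_A$ have at least $c\mu\ge\log m$ elements. The largest absolute value among $m\ge2$ independent sums of at least $k\ge\log m$ signs has mean at least $c\sqrt{k\log m}$. Thus (12) gives
$$\mathbb E\max_{\mathcal V_b}G\ge c\delta\sqrt{\mu\log m}-C\delta^2\mu .$$
Taking $\delta$ to be a small multiple of $\sqrt{(\log m)/\mu}$ proves property 2.

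*Case 2: $h^{-d}/M>M/B$.* Now $M=n$ and $1/(nh^d)>C_0$. Assign to each family a cube $A_b$ of side $w=n^{-1/d}/4$, with these cubes disjoint. The integer $R=\lfloor w/h\rfloor$ is large, and $\log R\asymp\Lambda$.

Split $A_b$ into $R^d$ equal subcubes $A$. Let $\bar A$ be the column of points of $A_b$ whose $x$-coordinate lies in the projection of $A$. Let $\mathcal V_b$ consist of $1$ and the multipliers
$$v_A=1+\frac{c_0}{2q(y|x)}\big(R^{d_y}\mathbf 1_A-\mathbf 1_{\bar A}\big).$$
Given $k$ points, at most $k$ subcubes contain one of them. For any other subcube, the restriction of $v_A$ depends only on its column, and it equals $1$ for all but at most $k$ columns. This proves property 1.

We have $v_A\ge1/2$ everywhere and $v_A\ge cR$ on $A$. With probability at least $c$, the cube $A_b$ contains an observation. The subcube $A$ containing it has side at least $h$, so $n\hat Q(A)\ge c$. Since $\max_{\mathcal V_b}G\ge0$ always,
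$$\mathbb E\max_{\mathcal V_b}G\ge c\log(cR)-nQ(A_b)\log2\ge c\log(cR)-C.$$
For large $C_0$, this proves property 2.

*Combining the families.* Let $\mathcal V$ consist of all products with one factor from each family, and put $G^*=\max_{\mathcal V}G\ge0$. Then $\mathbb EG^*\ge cB\Lambda$. By (11) and a union bound, $\mathbb P(G^*>CB\Lambda+t)\le e^{-t}$, so $\mathbb E(G^*)^2\le C(B\Lambda)^2$.

Put $\gamma=n\min(1,\Gamma)$, so that $\log2\le\gamma\le M$. Either $B\ge V/4$ or $B\ge M/(2C_0)$, and in both cases $B\Lambda\ge c\gamma$. The Paley–Zygmund inequality gives $\mathbb P(G^*\ge c\gamma)\ge c$.

Let $v_0=1+\delta_0\chi_{(1/2,1]^d}$ with $\delta_0=\epsilon\sqrt{\gamma/n}$, and put $\mathcal G=\{v_0v\,q(y|x):v\in\mathcal V\}$. By (12),
$$\mathbb E(-G(v_0))_+\le\delta_0\sqrt n+n\delta_0^2\le C\epsilon\gamma .$$
For a small fixed $\epsilon$, Markov's inequality therefore yields
$$\mathbb P\Big\{\min_{\mathcal G}l_n\le l_n(q)-c\gamma/n\Big\}\ge c.\tag{13}$$
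Every $f\in\mathcal G$ satisfies $H^2(q,f)\ge Q(\sqrt{v_0}-1)^2\ge c\gamma/n$.

By property 1, a shattered set has at most two points over the region of each family, and it has none elsewhere. So $\mathcal G$ together with any one further function has pseudo-dimension at most $2B+1\le V$. The model $\mathcal G\cup\{q\}$ proves the first assertion.

For the second assertion, use $\mathcal G\cup\{p\}$ along a subsequence on which $\gamma/n$ is bounded below. As in (11), $\mathbb P\{l_n(p)\le l_n(q)-c\gamma/n\}\le e^{-c\gamma}\to0$. By (13), all minimizers lie in $\mathcal G$ with probability bounded below. By (1), $\min_{f\in\mathcal G}H^2(p,f)$ stays bounded away from zero. ∎

## E Proofs for Mixture Models

The real field with exponentiation is o-minimal (Wilkie, 1996), and every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). In both corollaries, the map $(\theta,x,y)\mapsto f_\theta(y|x)$ is definable in this field. Hence $V<\infty$, and $\log(1/h_n)=o(n)$ implies the second condition in (5).

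**Proof of Corollary 1.** For fixed $\theta$, the network outputs grow at most linearly in $\|x\|$. Therefore
$$|\log f_\theta(y|x)|\le C_\theta e^{C_\theta\|x\|}(1+\|y\|^2).$$
Since $X$ is bounded and the noise is Gaussian, $\hat Q|\log f_\theta|^{3/2}\le C'_\theta\,n^{-1}\sum_i(1+\|Y_i\|^3)$. Thus (4) holds for every $\theta$, and Theorem 2 applies. ∎

**Proof of Corollary 2.** Every $p\in\mathcal F$ is bounded and satisfies (4), so Theorem 2 gives sufficiency. Gaussian noise adds $h^2$ to each component variance. Hence $q\in\mathcal F$ and, by convexity of $H^2$, we have $H^2(p,q)=O(h^4)$. The rate follows from (3) with $\lambda=1/2$.

For necessity, suppose that $n^{-1}\log(1/h_n)\ge2\beta>0$ along a subsequence. Let $\varphi$ be the standard normal density. Let $p$ be the equal-weight mixture of $\mathcal N(j\epsilon,1)$, $j=1,\dots,k$, with $\epsilon>0$ so small that $\mathrm{KL}(p\|\varphi)<\beta$. Consider the competitor
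$$f_n=(1-n^{-1})\varphi+n^{-1}\mathcal N(Z_1,h_n^2).$$
Bound $f_n$ below by its second component in the first term of $l_n$, and by its first component in the other terms. Almost surely, along the subsequence,
$$l_n(\hat f_n)\le l_n(f_n)+\eta_n\le l(\varphi)-n^{-1}\log(1/h_n)+o(1)\le l(p)-\beta+o(1).\tag{14}$$

Fix an outcome at which (14) holds, $l_n(p)\to l(p)$, and $n^{-1}\sum_iZ_i^2$ is bounded. Suppose that $H(p,\hat f_n)\to0$ at this outcome. Along a further subsequence, each of the $k$ weighted components of $\hat f_n$ converges vaguely to a multiple of a normal law, to a multiple of a point mass, or to zero. These limits sum to $P$, which has no atoms. Distinct normal densities are linearly independent, so the limits are exactly the $k$ weighted components of $p$. After relabeling, the parameters of $\hat f_n$ therefore converge to those of $p$.

Near that parameter, $\|\nabla_\theta\log f_\theta(z)\|\le C(1+z^2)$. Hence $l_n(\hat f_n)-l_n(p)\to0$ along the further subsequence, contradicting (14). So consistency fails almost surely. ∎
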